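# Randomization Tests for Staggered Adoption with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies randomization tests when units adopt a treatment at different times for reasons that are not observed. Adoption follows a proportional hazards model with an unknown baseline hazard and unobserved unit effects, which may depend on the potential outcomes in any way. We show that the order of adoption nevertheless contains an approximately randomized experiment. From adoption ranks alone, we assign units to cells and give them signs that, up to a vanishing error in total variation, are randomly permuted within cells independently of all potential outcomes. Any statistic of the signs and outcomes therefore yields an asymptotically valid test, with no covariates and no model for outcomes. Because the signs predict treatment, the test detects constant effects at rate $\sqrt{\log n/n}$ with $n$ units. A matching lower bound over all tests shows that the cost of unobserved confounding in this model is a factor of order exactly $\log n$ in sample size. By contrast, tests based on approximately exchangeable copies of the adoption dates cannot detect effects of order $n^{-1/3}$.

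## 1 Introduction

This paper is concerned with testing for the effect of a treatment that units take up at different times and then keep. Our starting point is Shaikh and Toulis (2021). They suppose that adoption times follow a Cox model in observed covariates and that these covariates account for all confounding. From the conditional distribution of the identity of the first adopter, they obtain a test that is valid in large samples for any choice of statistic. Their test offers no protection against persistent unrecorded differences between units, which are the usual reason for turning to panel data. It also rests on a single random draw, however many units adopt.

We keep proportional hazards and dispense with the covariates. Unit $i$ has hazard $w_i\lambda(t)$, where $\lambda$ is unknown and $w_i$ is unobserved and arbitrarily related to the potential outcomes. In other words, we place two-way fixed effects in the log hazard of adoption instead of in the outcome. At first sight this leaves no basis for a randomization test. Each unit adopts once, so neither $w_i$ nor the propensity to adopt can be estimated consistently. Conditioning on a sufficient statistic for $w_i$ leaves nothing to randomize, since that statistic is the adoption time itself.

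Our main result, Theorem 3.1, shows that a randomization test exists all the same. The unit effect determines roughly where a unit falls in the order of adoption, but it has an exponentially small influence on rapidly oscillating functions of that position. We use such functions to construct a binary instrument whose joint distribution across units is close to that of a stratified randomized experiment. Theorem 3.2 shows that the instrument is strong enough to give confidence sets of diameter $\sqrt{\log n/n}$, with a further gain from the number of periods. Theorem 3.3 shows that no valid test, of any form, improves on this rate. Finally, Theorem 4.2 shows that the familiar approach of reassigning adoption dates is worse by a power of $n$.

Design-based methods for staggered adoption typically take the distribution of adoption dates as known or as a function of observables (Athey and Imbens, 2022; Roth and Sant'Anna, 2023; Zhang and Zhao, 2021; Chen, 2026). Arkhangelsky and Imbens (2022) allow unit effects in the assignment model, but need treatment to vary given a sufficient statistic for them. Abbring and van den Berg (2003) use the timing of events to identify effects under unobserved heterogeneity when the outcome also follows a mixed proportional hazards model. Ishimaru (2026) and Zhang (2026) allow latent heterogeneity by restricting the outcome process. Sensitivity analysis (Rosenbaum, 2002) bounds the influence of a hidden confounder but does not remove it.

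The closest idea comes from regression discontinuity designs. Building on Lee (2008), Eckles et al. (2020) use exogenous noise in a running variable to construct weights that balance a latent confounder, and can reach nearly parametric rates when the noise is Gaussian. We borrow this idea. Their analysis concerns weighted averages of i.i.d. observations and requires a known noise distribution on the observed scale. Here the baseline hazard makes the scale unknown, only ranks are usable, and we approximate the joint law of all the assignments, so that the statistic and the dependence among outcomes are unrestricted. That oscillation produces fair coins from an unknown smooth density goes back to Poincaré (1912). We measure validity by total variation as in Berrett et al. (2020) and Barber and Janson (2022), and invert tests based on an instrument as in Imbens and Rosenbaum (2005).

Section 2 states the model. Section 3 constructs the test and gives the results on validity, power and optimality. Section 4 discusses implementation, confounders that drift over time, and tests that reassign dates. Section 5 concludes. All proofs are in the Appendix.

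## 2 Setup and Notation

There are $n$ units. Unit $i$ adopts treatment at time $T_i\in(0,\infty)$, and outcomes are recorded at the dates $\mathbb T=\{1,\dots,t_{\max}\}$, where $t_{\max}$ may depend on $n$. Write $Y_{i,t}(r)$ for the outcome at date $t$ under adoption at time $r$, and let
$$Y_{i,t}=Y_{i,t}(T_i),\qquad D_{i,t}=1\{T_i\le t\}.$$
A superscript $(n)$ collects a variable over units and dates. The time $T_i$ is observed only if $T_i\le t_{\max}$.

Let $\xi$ denote a collection of background variables, most of them unobserved. It includes any observed covariates $X^{(n)}$, positive unit effects $w_1,\dots,w_n$, and a cumulative baseline hazard $\Lambda$. The null hypothesis is
$$H_0:\ \text{the distribution of } Y^{(n)}(r^{(n)}) \text{ given } \xi \text{ does not depend on } r^{(n)}. \tag{1}$$
It is implied by the sharp null hypothesis that adoption changes no outcome.

**Assumption 2.1** (*Latent Unconfoundedness*). Given $\xi$, the array of all potential outcomes is independent of $T^{(n)}$.

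**Assumption 2.2** (*Proportional Hazards with Unit Effects*). For constants $\eta\in(0,1/10]$ and $\Gamma\ge1$:

(a) Given $\xi$, the times $T_1,\dots,T_n$ are independent and $P\{T_i>t\mid\xi\}=\exp(-w_i\Lambda(t))$, where $\Lambda$ is a continuous increasing bijection of $[0,\infty)$.

(b) For some $w_0>0$, at most $\eta n$ of the $w_i$ lie outside $[w_0,\Gamma w_0]$.

No further smoothness is required of $\Lambda$. Part (b) allows a fraction $\eta$ of the units to have arbitrarily extreme effects. The Cox model with bounded time-invariant covariates is the case $w_i=\exp(X_i'\beta)$, but we need neither this functional form nor the covariates.

As in Lemma 3.1 of Shaikh and Toulis (2021), Assumption 2.1 and (1) imply that
$$Y^{(n)} \text{ is independent of } T^{(n)} \text{ given } \xi. \tag{2}$$
Indeed, the law of $Y^{(n)}$ given $\xi$ and $T^{(n)}=r^{(n)}$ is that of $Y^{(n)}(r^{(n)})$ given $\xi$, which is free of $r^{(n)}$.

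**Remark 2.1** (*Scope of the model*). Adoption times must be recorded finely enough to be ranked. Assumption 2.2 also excludes jumps in relative hazards. If covariates change only occasionally, our results can be applied within an interval on which they are constant, using the units still untreated at its start. Smooth changes are treated in Section 4.2. We do not cover covariates that jump at every outcome date, which Shaikh and Toulis (2021) allow when those covariates are observed. ∎

## 3 Main Results

Call the first $N=\lceil n/2\rceil$ units *reference units* and the others *focal units*. The reference units serve to measure time. Define
$$\hat G(t)=\frac1N\sum_{k\le N}1\{T_k\le t\},\qquad G(t)=E[\hat G(t)\mid\xi],\qquad U_i=G(T_i).$$
Thus $U_i$ is the unobserved population rank of unit $i$. Let $f_i$ be its density given $\xi$. Our first lemma shows that $f_i$ is analytic, uniformly in $w_i$ and $\Lambda$.

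**Lemma 3.1.** *Under Assumption 2.2, there are $\rho\in(0,\eta/2]$ and $K<\infty$, depending only on $(\eta,\Gamma)$, such that the following holds for every $i$ and every $v\in[3\eta,1-3\eta]$. The density $f_i$ extends holomorphically to a neighborhood of the disc $|z-v|\le2\rho$, and its maximum modulus $M_i(v)$ on that disc satisfies*
$$M_i(v)\le K,\qquad M_i(v)^2\le K\inf_{|u-v|\le\rho}f_i(u).$$
*If $w_i\in[w_0,\Gamma w_0]$, then also $f_i(v)\ge1/K$.*

We next need a localized function that is nearly orthogonal to all such densities. Fix an integer $q\ge4$, let $m$ be a positive integer, and write $\operatorname{sinc}x=\sin(x)/x$. Set
$$H(x)=\cos(mx)\,\operatorname{sinc}^q\!\Big(\frac{mx}{2q}\Big)\,e^{-mx^2},\qquad h(x)=\frac{\kappa}{m}H'(x),\qquad g(x)=\frac{1}{3(1+m|x|)^{4}}. \tag{3}$$
Here $\kappa=\kappa(q)>0$ is chosen so that $|h|\le g/2$ for all $m$, which is possible by (11) below. From now on $K$ and $c$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $(\eta,\Gamma,q)$.

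**Lemma 3.2.** *Let $0<\rho\le1/4$. If $f$ is holomorphic on a neighborhood of the disc $|z|\le2\rho$ and bounded by $M$ on that disc, then*
$$\Big|\int_{-\rho}^{\rho}h(x)f(x)\,dx\Big|\le\frac{10\kappa M}{m}\,e^{-m\rho^2}.$$

We can now construct the instrument. Fix $b\in[6\eta,1-3\eta]$, which determines how far into the order of adoption the test looks. Let
$$\mathbb J=\{j\in\mathbb Z:3\eta\le j/m\le b\},\qquad v_j=j/m,\qquad V_i=\min\{\hat G(T_i),\,b+\eta\}.$$
Using independent random numbers, give each focal unit a *cell* $C_i$ and a *sign* $Z_i$ with probabilities
$$P\{C_i=j,\ Z_i=z\mid V_i\}=\frac{g(V_i-v_j)+z\,h(V_i-v_j)}{2},\qquad j\in\mathbb J,\ z=\pm1. \tag{4}$$
These probabilities sum to at most $\frac23\sum_{k\ge1}k^{-4}<1$. With the remaining probability, set $C_i=Z_i=0$. Let $C$ and $Z$ be the resulting vectors, and let $Z^*$ be obtained by permuting $Z$ uniformly at random within each cell.

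Let $S_n(Z)$ be any statistic that may also depend on $C$, $Y^{(n)}$, $X^{(n)}$ and the observed adoption times of the reference units. Apart from their effect on outcomes, the adoption times of focal units enter only through $(C,Z)$. Define
$$\hat p_n=P^*\{S_n(Z^*)\ge S_n(Z)\},\qquad\phi_n=1\{\hat p_n\le\alpha\}, \tag{5}$$
where $P^*$ refers to the permutation alone. If $\hat G(t_{\max})\ge b+\eta$, every $V_i$ can be computed despite censoring. Otherwise we set $\hat p_n=1$.

**Theorem 3.1.** *Suppose Assumption 2.2 holds and $m\le n^{1/3}$. Let $W$ be any random element that is independent of $T^{(n)}$ given $\xi$, and let $\mathcal W=(W,\xi,T_1,\dots,T_N)$. Then*
$$d_{\mathrm{TV}}\big((\mathcal W,C,Z),\,(\mathcal W,C,Z^*)\big)\ \le\ \varepsilon_n:=K\big(m^{-1/2}+\sqrt n\,e^{-cm}\big). \tag{6}$$
*In particular, if Assumption 2.1 and the null hypothesis (1) also hold, then $E[\phi_n]\le\alpha+\varepsilon_n$ for every $S_n$ and every $\alpha\in(0,1)$.*

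The error $\varepsilon_n$ tends to zero when $m=\lceil A\log n\rceil$ with $A>1/(2c)$. Under Assumption 2.1, $W$ may be the array of all potential outcomes, whether or not the treatment has an effect. The theorem then says that an observer who knew every confounder and every potential outcome could not distinguish $Z$ from an assignment randomized within cells.

Lemmas 3.1 and 3.2 explain the second term in (6): if $U_i$ replaced $V_i$ in (4), every sign would be fair up to an exponentially small error. The main difficulty is that $U_i$ is unknown. Estimating it biases each sign by an amount of order $\sqrt{m/n}$, which is not negligible across $n$ units. The proof shows that the leading part of this bias is common to all units in a cell, whatever their unit effects, and is therefore removed by permuting.

We turn to power. Suppose effects are constant:
$$Y_{i,t}(r)=y_{i,t}+\tau1\{r\le t\}. \tag{7}$$
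Suppose also that, for some time effects $\mu_t$ determined by $\xi$ and every set $A\subseteq\mathbb T$ of consecutive dates,
$$\frac1n\sum_{i\le n}E\Big[\Big(\sum_{t\in A}(y_{i,t}-\mu_t)\Big)^2\,\Big|\,\xi\Big]\le\sigma^2|A|. \tag{8}$$
For fixed $t_{\max}$ this is just a second moment bound. It allows any dependence across units and any relation between $y_{i,t}$ and $w_i$.

Associate with cell $j$ the dates $\mathbb T_j=\{t\in\mathbb T:-\frac1{2m}\le\hat G(t)-v_j<\frac1{2m}\}$. For an array $a=(a_{i,t})$, let
$$L(Z,a)=\sum_{j\in\mathbb J}\ \sum_{i:C_i=j}(Z_i-\bar Z_j)\sum_{t\in\mathbb T_j}a_{i,t}, \tag{9}$$
where $\bar Z_j$ is the mean sign in cell $j$. Let $\mathrm{CS}_n$ be the set of $\tau_0$ not rejected by (5) with $S_n(Z)=|L(Z,Y^{(n)}-\tau_0D^{(n)})|$, where the adjusted outcomes are held fixed as $Z$ is permuted. Finally, let $t_*$ be the number of dates $t\in\mathbb T$ with $4\eta\le G(t)\le b-\eta$.

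**Theorem 3.2.** *Suppose Assumptions 2.1–2.2, (7) and (8) hold, $G(t_{\max})\ge b+2\eta$ and $t_*\ge1$. If $m\le n^{1/3}$ and $\varepsilon_n\to0$, then, conditional on $\xi$, $P\{\tau\in\mathrm{CS}_n\}\ge1-\alpha-\varepsilon_n$ and*
$$\sup_{\tau_0\in\mathrm{CS}_n}|\tau_0-\tau|=O_P\Big(\sigma\sqrt{\frac{m}{n\,t_*}}\Big).$$
*Here $\tau$, $\sigma$, $t_{\max}$ and the value of $\xi$ may all vary with $n$. In particular, with $m=\lceil A\log n\rceil$, the test of no effect has power tending to one whenever $|\tau|/\sigma\gg\sqrt{\log n/(n\,t_*)}$.*

The logarithm cannot be removed, even against alternatives with no confounding at all. Let $F$ be a continuous, strictly increasing distribution function on $[0,\infty)$ with $F(0)=0$. Let $P_\tau$ be the law, without covariates, under which
$$T_i\ \text{are i.i.d. with distribution } F,\qquad Y_{i,t}=\tau D_{i,t}+\sigma\epsilon_{i,t}, \tag{10}$$
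where the $\epsilon_{i,t}$ are i.i.d. standard normal and independent of $T^{(n)}$. Let $\mathcal P_0$ be the set of laws satisfying Assumptions 2.1–2.2 and the sharp null hypothesis.

**Theorem 3.3.** *There is a constant $K$, depending only on $\eta$, such that for every $\Gamma\ge1$, every $n\ge2$, every $F$ and $t_{\max}$, and every test $\phi$ based on $(T^{(n)},Y^{(n)})$,*
$$E_{P_\tau}[\phi]\ \le\ \sup_{P\in\mathcal P_0}E_P[\phi]+K\,\frac{|\tau|}{\sigma}\sqrt{\frac{n\,t_{\max}}{\log n}}+Kn^{-1/5}.$$

When $t_*$ is of the same order as $t_{\max}$, Theorems 3.2 and 3.3 identify the detection boundary as
$$|\tau|\asymp\sigma\sqrt{\frac{\log n}{n\,t_{\max}}}.$$
If adoption in (10) were known to be randomized, the boundary would be $\sigma/\sqrt{n\,t_{\max}}$. Protection against unobserved unit effects therefore costs a factor of order $\log n$ in sample size, and a randomization test attains this bound.

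**Remark 3.1** (*Unknown $\Gamma$*). The test depends on $\Gamma$ only through the choice of $m$. If $m/\log n\to\infty$, however slowly, then $\varepsilon_n\to0$ for every $\Gamma$. If the $w_i$ are i.i.d. from any fixed distribution on $(0,\infty)$, the law of large numbers shows that Assumption 2.2(b) holds for some $\Gamma$ with probability tending to one. Since the proofs are conditional on $\xi$, one test is then asymptotically valid for every distribution of unit effects, with no moment or overlap condition. ∎

**Remark 3.2** (*Accuracy of the level*). With $m$ of order $\log n$, the bound (6) is of order $(\log n)^{-1/2}$. Taking $m=\lfloor n^{a}\rfloor$ for a small $a>0$ makes it polynomially small, at the cost of a factor $n^a$ in sample size. We have not optimized the constants, and we make no claim about accuracy in small samples. ∎

## 4 Implementation and Related Discussion

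The test requires no model to be fitted.

**Algorithm 4.1.**

**Step 1.** Split the units into reference and focal units without looking at adoption times or outcomes, and compute the ranks $V_i$.

**Step 2.** Draw cells and signs from (4).

**Step 3.** Compute $\hat p_n$ in (5) by permuting signs within cells.

### 4.1 Choice of $S_n$

The statistic (9) is enough for the optimal rate, but Theorem 3.1 permits much more. For instance, one may replace each focal outcome by its residual from a synthetic control (Abadie et al., 2010) built from untreated reference units. One may also use ranks of outcomes, or maximize over subgroups and horizons. None of these choices requires a limiting distribution for the statistic.

Constant effects play no role in validity. They are also inessential for the conclusion about power. If the effect is $\tau\gamma_{i,t}$, where the $\gamma_{i,t}$ are determined by $\xi$ and lie in a fixed interval $[1,\bar\gamma]$, the proof of that conclusion applies with $\gamma_{i,t}D_{i,t}$ in place of $D_{i,t}$.

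### 4.2 Robustness to Misspecification

Proportional hazards enters only through Lemma 3.1. When it fails, the same test remains valid under finite smoothness, provided $m$ is larger.

**Theorem 4.1.** *Replace Assumption 2.2 by the following. Given $\xi$, the $T_i$ are independent with continuous, strictly increasing distribution functions. On $[2\eta,1-2\eta]$, each $U_i$ has a density $f_i\ge1/\Gamma$ whose derivatives of orders $0,\dots,p$ are bounded by $\Gamma$, where $2\le p\le q-2$. Then Theorems 3.1 and 3.2 hold with*
$$\varepsilon_n=K\big(m^{-1/2}+\sqrt n\,m^{-p}\big).$$

Validity now requires $m\gg n^{1/(2p)}$. The function $f_i$ is the ratio of the density of unit $i$ to the average reference density, expressed on the rank scale. By the chain rule, the condition therefore holds, for some $\Gamma$, with hazards $\lambda(t)\exp\{a_i(\Lambda(t))\}$ in which the unobserved functions $a_i$ and their first $p$ derivatives are uniformly bounded. It also holds, for every $p$, in the log-normal accelerated failure time model with bounded location that Shaikh and Toulis (2021) use to illustrate misspecification.

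### 4.3 Relationship to Other Methods

A more conventional test would generate alternative adoption dates, perhaps by permuting units that adopt at nearly the same time, and recompute a statistic at those dates. This resembles local permutation in regression discontinuity designs (Canay and Kamat, 2018; Bugni et al., 2026). We now show that no method of this kind comes close to the rate in Theorem 3.2.

Let $T^0$ be the observed vector of adoption times, with censored entries recorded as $\infty$. A *reassignment scheme* is a Markov kernel that maps $T^0$ to copies $T^1,\dots,T^B$ in the same space, where $B$ is fixed. Its $p$-value is
$$\tilde p_n=\frac{1}{B+1}\sum_{l=0}^B1\{S_n(T^l,Y^{(n)})\ge S_n(T^0,Y^{(n)})\}.$$
Following Barber and Janson (2022), call a sequence of schemes *approximately exchangeable* if the total variation distance from the law of $(T^0,\dots,T^B)$ given $\xi$ to the set of exchangeable laws tends to zero. We require this uniformly over $\Lambda$ and $(w_1,\dots,w_n)\in\{1,\Gamma\}^n$ in Assumption 2.2(a).

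**Theorem 4.2.** *Fix $\Gamma>1$, $t_{\max}$, $F$ and $\sigma$. For every approximately exchangeable sequence of schemes, every sequence of statistics, and every $\tau_n=O(n^{-1/3})$,*
$$\limsup_{n\to\infty}P_{\tau_n}\{\tilde p_n\le\alpha\}\le\alpha.$$

The reason is that a scheme which changes the treatment status of order $n^{2/3}$ units at some date can be detected by an observer who knows the unit effects. Our test avoids this obstruction by randomizing an instrument for the dates instead of the dates themselves.

## 5 Concluding Remarks

Under proportional hazards, design-based inference for staggered adoption does not require the confounders to be observed. The order of adoption supplies an instrument that is approximately randomized within cells. Tests built on it are valid for any statistic and lose only a logarithmic factor in sample size relative to a randomized rollout, which is the least that any valid test can lose. The results are theoretical. Tuning the construction for moderate samples, and allowing observed covariates that jump at every date alongside the unit effects, remain open.

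## A Appendix

In Sections A.1–A.4 and A.6 we condition on $\xi$. Rescaling $\Lambda$ lets us take $w_0=1$.

The function $\operatorname{sinc}y$ and each of its derivatives are $O(1/(1+|y|))$, and the $k$th derivative of $e^{-mx^2}$ is $O(m^{k/2})$. The product rule therefore gives
$$|H^{(k)}(x)|\le Km^k(1+m|x|)^{-q}\quad(0\le k\le3),\qquad |h(x)|\le Ke^{-mx^2}g(x)\quad(|x|\le1). \tag{11}$$

### A.1 Proof of Lemma 3.1

Let $\bar F(s)=N^{-1}\sum_{k\le N}(1-e^{-w_ks})$, and let $s(\cdot)$ be its inverse on $(0,1)$. Then $G=\bar F\circ\Lambda$ and
$$f_i(u)=w_i\,s'(u)\,e^{-w_is(u)}.$$
Put $s_0=s(v)$. At most $2\eta N$ reference units have $w_k\notin[1,\Gamma]$, so
$$3\eta\le\bar F(s_0)\le2\eta+\Gamma s_0,\qquad 3\eta\le1-\bar F(s_0)\le2\eta+e^{-s_0}.$$
Hence $\eta/\Gamma\le s_0\le\log(1/\eta)$ and $\bar F'(s_0)\ge(1-2\eta)e^{-\Gamma s_0}\ge d_0:=\eta^\Gamma/2$.

The function $\bar F$ is holomorphic and bounded by 2 on the right half-plane. By Cauchy's estimates, $|\bar F'|+|\bar F''|\le K$ on $|s-s_0|\le s_0/4$. We can thus choose $\rho_0\le\eta/(4\Gamma)$, depending only on $(\eta,\Gamma)$, such that $|\bar F'(s)-\bar F'(s_0)|\le d_0/2$ on the disc $|s-s_0|\le\rho_0$.

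For $|z-v|<d_0\rho_0/2$, the map $s\mapsto s-(\bar F(s)-z)/\bar F'(s_0)$ sends this disc into itself and is a contraction with constant $1/2$. Its iterates from $s_0$ converge uniformly in $z$, and are real when $z$ is real. The limit is a holomorphic extension of $s(\cdot)$ satisfying $|s(z)-s_0|\le s_0/4$ and $1/K\le|s'(z)|\le K$.

Take $\rho=\min\{d_0\rho_0/5,\eta/2\}$. Then
$$M_i(v)\le Kw_ie^{-3w_is_0/4},\qquad \inf_{|u-v|\le\rho}f_i(u)\ge K^{-1}w_ie^{-5w_is_0/4}.$$
All three claims follow, because $\sup_{w>0}we^{-ws_0/4}\le4/s_0\le K$ and $s_0\le\log(1/\eta)$. ∎

### A.2 Proof of Lemma 3.2

Integration by parts gives
$$\int_{-\rho}^\rho hf=\frac\kappa m\Big([Hf]_{-\rho}^{\rho}-\int_{-\rho}^{\rho}Hf'\Big),$$
and the boundary term is at most $2Me^{-m\rho^2}$ in modulus. Write $H=(H_++H_-)/2$, where $H_\pm$ has $e^{\pm imz}$ in place of $\cos(mz)$. Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$, for $z=x+iy$ with $0\le y\le\rho\le1/4$ we have
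$$|H_+(z)|\le\exp(-my+my/2-mx^2+my^2)\le\exp(-mx^2-my/4).$$
Move the integral of $H_+f'$ to the other three sides of the rectangle $[-\rho,\rho]\times[0,\rho]$. On those sides $|H_+|\le e^{-m\rho^2}$. They have total length $4\rho$ and lie in $|z|\le3\rho/2$, where $|f'|\le2M/\rho$. The integral is therefore at most $8Me^{-m\rho^2}$ in modulus. The same bound holds for $H_-$, using the lower half-plane. ∎

### A.3 Proof of Theorem 3.1

Given $\xi$, the element $W$ is independent of everything else in (6), so we may omit it. By enlarging $K$ we may assume $m\ge2/\rho$. We use $m^3\le2N$ repeatedly.

**Step 1: The reference units.** Let $F_i$ be the distribution function of $U_i$. Since $N^{-1}\sum_{k\le N}F_k(u)=u$, the process
$$e(u)=\frac1N\sum_{k\le N}1\{U_k\le u\}-u$$
is an average of independent, centered, bounded terms. In particular $E[e(u)^4]\le K/N^2$. Let $\mathcal E=\{\sup_u|e(u)|\le1/(2m)\}$. Hoeffding's inequality on a grid of spacing $1/(4m)$, together with monotonicity of the empirical distribution function, gives
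$$P(\mathcal E^c)\le8m\,e^{-N/(8m^2)}\le8m\,e^{-m/16}\le Km^{-1/2}. \tag{12}$$

Write $V(u)=\min\{u+e(u),b+\eta\}$, so that $V_i=V(U_i)$. Let
$$\hat g_j(u)=g(V(u)-v_j),\qquad\hat h_j(u)=h(V(u)-v_j),\qquad I_j=[v_j-\rho,v_j+\rho].$$
On $\mathcal E$, if $u\notin I_j$ then $|V(u)-v_j|\ge\rho/2$. If $u\in I_j$, then $V(u)=u+e(u)$. In the latter case, with $x=u-v_j$, (11) and Taylor's theorem give
$$K^{-1}g(x)\le\hat g_j(u)\le Kg(x),\qquad|\hat h_j(u)-h(x)-h'(x)e(u)|\le Km^2g(x)e(u)^2. \tag{13}$$

**Step 2: An exchangeable comparison.** Given the reference times, the pairs $(C_i,Z_i)$ are independent, with
$$\pi_{ij}:=P\{C_i=j\}=\int\hat g_j\,dF_i,\qquad\nu_{ij}:=E[Z_i1\{C_i=j\}]=\int\hat h_j\,dF_i.$$
Define
$$\theta_j=\frac{\int_{I_j}\hat h_j(u)\,du}{\int_{I_j}\hat g_j(u)\,du}\in\Big[-\frac12,\frac12\Big],\qquad\Delta_{ij}=\nu_{ij}-\theta_j\pi_{ij}.$$
Let $Q$ be the law of independent pairs with the same cell probabilities $\pi_{ij}$, under which every sign in cell $j$ has mean $\theta_j$. Permuting within cells preserves $Q$ and does not increase total variation. The conditional distance between $(C,Z)$ and $(C,Z^*)$ is thus at most twice the distance between $(C,Z)$ and $Q$.

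The chi-squared divergence of the law of $(C_i,Z_i)$ from its law under $Q$ equals $\sum_j\Delta_{ij}^2/\{\pi_{ij}(1-\theta_j^2)\}$. It bounds the Kullback–Leibler divergence, which adds over units. By Pinsker's and Jensen's inequalities, the left side of (6) is at most
$$P(\mathcal E^c)+K\Big(\sum_{i>N}\sum_{j\in\mathbb J}E\big[1_{\mathcal E}\,\Delta_{ij}^2/\pi_{ij}\big]\Big)^{1/2}. \tag{14}$$

**Step 3: The effect of estimating ranks.** Fix $j$. For a deterministic continuous function $a$ on $I_j$, put
$$\Psi_a(y)=\int_{I_j}h'(u-v_j)\,a(u)\,1\{y\le u\}\,du.$$
Then $\int_{I_j}h'(u-v_j)a(u)e(u)\,du=N^{-1}\sum_{k\le N}\{\Psi_a(U_k)-E\Psi_a(U_k)\}$. Its variance is at most $N^{-1}\int_0^1\Psi_a^2$, because the average of the $F_k$ is uniform. Write $\|\cdot\|$ for the $L^2(P)$ norm. By (13) and Minkowski's inequality,
$$\Big\|1_{\mathcal E}\int_{I_j}\hat h_ja\Big\|\le\Big|\int_{I_j}h(u-v_j)a(u)\,du\Big|+\Big(\frac1N\int_0^1\Psi_a^2\Big)^{1/2}+\frac{Km^2}N\int_{I_j}g(u-v_j)|a(u)|\,du. \tag{15}$$

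We apply (15) twice. Let $y^\circ$ denote the point of $I_j$ nearest to $y$.

First take $a=1$. Then $\Psi_a(y)=h(\rho)-h(y^\circ-v_j)$, so $\int\Psi_a^2\le K/m$. By Lemma 3.2, the right side of (15) is at most $K\{m^{-1}e^{-m\rho^2}+(mN)^{-1/2}+m/N\}$. Since $\int_{I_j}\hat g_j\ge1/(Km)$ on $\mathcal E$,
$$\|1_{\mathcal E}\theta_j\|\le K\big(e^{-m\rho^2}+\sqrt{m/N}\big). \tag{16}$$

Next take $a=a_{ij}:=f_i-f_i(v_j)$, and write $M=M_i(v_j)$. Cauchy's estimates give $|a'|+|a''|\le KM$ and $|a(u)|\le KM|u-v_j|$ on $I_j$. Hence
$$\int_{I_j}g(u-v_j)|a(u)|\,du\le KM/m^2. \tag{17}$$
Two integrations by parts give
$$\Psi_a(y)=\Big[h(u-v_j)a(u)-\frac\kappa mH(u-v_j)a'(u)\Big]_{u=y^\circ}^{u=v_j+\rho}+\frac\kappa m\int_{y^\circ}^{v_j+\rho}H(u-v_j)a''(u)\,du.$$
By (11),
$$|\Psi_a(y)|\le KM\big\{m^{-1}(1+m|y^\circ-v_j|)^{-3}+m^{-2}\big\},$$
so $\int_0^1\Psi_a^2\le KM^2/m^3$. Substituting this, (17) and Lemma 3.2 into (15), and using $1/N\le K(m^3N)^{-1/2}$, we obtain
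$$\Big\|1_{\mathcal E}\int_{I_j}\hat h_ja_{ij}\Big\|\le KM\big\{m^{-1}e^{-m\rho^2}+(m^3N)^{-1/2}\big\}. \tag{18}$$

**Step 4: Summation.** Split $\Delta_{ij}=\int(\hat h_j-\theta_j\hat g_j)\,dF_i$ into the integral $\Delta^{\rm in}_{ij}$ over $I_j$ and the remainder $\Delta_{ij}^{\rm out}$.

By the definition of $\theta_j$, the constant $f_i(v_j)$ contributes nothing to the first part:
$$\Delta_{ij}^{\rm in}=\int_{I_j}(\hat h_j-\theta_j\hat g_j)\,a_{ij}.$$
By (13) and (16)–(18), $\|1_{\mathcal E}\Delta_{ij}^{\rm in}\|$ obeys the bound in (18). Lemma 3.1 and (13) give $\pi_{ij}\ge M^2/(Km)$ on $\mathcal E$. Therefore
$$E\big[1_{\mathcal E}(\Delta_{ij}^{\rm in})^2/\pi_{ij}\big]\le K\Big(\frac{e^{-2m\rho^2}}m+\frac1{m^2N}\Big). \tag{19}$$

Outside $I_j$, on $\mathcal E$, we have $\hat g_j\le Km^{-4}$ and, by (11), $|\hat h_j|\le Ke^{-m\rho^2/4}\hat g_j$. Thus
$$|\Delta_{ij}^{\rm out}|\le\big(Ke^{-m\rho^2/4}+|\theta_j|\big)\min\{\pi_{ij},Km^{-4}\}.$$
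With (16), this gives
$$E\big[1_{\mathcal E}(\Delta_{ij}^{\rm out})^2/\pi_{ij}\big]\le Km^{-4}\big(e^{-m\rho^2/2}+m/N\big). \tag{20}$$

There are at most $Nm$ pairs $(i,j)$. By (19) and (20), the sum in (14) is at most $K(m^{-1}+ne^{-m\rho^2/2})$. Together with (12), this proves (6) with $c=\rho^2/4$.

For the last assertion, (2) allows us to take $W=Y^{(n)}$. Given $\mathcal W$, $C$ and the number of positive signs in each cell, $Z^*$ is uniform over all arrangements of the signs within cells. The test (5) applied to $Z^*$ in place of $Z$ therefore rejects with probability at most $\alpha$, and (6) completes the proof. ∎

### A.4 Proof of Theorem 3.2

At $\tau_0=\tau$ the adjusted outcomes equal $y=(y_{i,t})$, so coverage follows from Theorem 3.1 with $W=y$.

Time effects cancel in (9), so assume $\mu_t=0$. Since $\varepsilon_n\to0$, we have $m\to\infty$ and $P(\mathcal E)\to1$. Let $\hat t=\sum_j|\mathbb T_j|$. On $\mathcal E$, for large $n$, we have $\hat t\ge t_*$, $\hat G(t_{\max})\ge b+\eta$ and $\pi_{ij}\le K/m$. Write $D=D^{(n)}$, and define the seminorm
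$$|a|_C^2=\sum_{j\in\mathbb J}\ \sum_{i:C_i=j}\Big(\sum_{t\in\mathbb T_j}a_{i,t}\Big)^2.$$

In a cell of size $k\ge2$, a sum $\sum_i(Z_i^*-\bar Z_j)x_i$ has permutation mean zero and variance
$$\frac1{k-1}\sum_i(Z_i-\bar Z_j)^2\sum_i(x_i-\bar x)^2\le2\sum_ix_i^2.$$
Smaller cells contribute zero. Hence $L(Z^*,a)$ has mean zero and variance at most $2|a|_C^2$. By Chebyshev's inequality, on $\mathcal E$ every $\tau_0\in\mathrm{CS}_n$ satisfies
$$|\tau-\tau_0|\Big(|L(Z,D)|-\sqrt{2/\alpha}\,|D|_C\Big)\le|L(Z,y)|+\sqrt{2/\alpha}\,|y|_C. \tag{21}$$

Let $E'$ denote expectation given the reference times. Each $\mathbb T_j$ is a set of consecutive dates, and $y$ is independent of the adoption times and cells. On $\mathcal E$, (8) and $\pi_{ij}\le K/m$ give
$$E'|y|_C^2\le K\sigma^2n\hat t/m,\qquad E'|D|_C^2\le Kn\hat t^{\,2}/m. \tag{22}$$
By Theorem 3.1 and Chebyshev's inequality, $P\{|L(Z,y)|>x|y|_C\}\le2/x^2+\varepsilon_n$. The right side of (21) is therefore $O_P(\sigma\sqrt{n\hat t/m})$, while $|D|_C=o_P(n\hat t/m)$. It remains to show that
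$$P\{L(Z,D)\ge n\hat t/(Km)\}\to1. \tag{23}$$

The argument for (12), with a finer grid, shows that $\sup_u|e(u)|=o_P(1/m)$. It follows that, uniformly in $i$, $j$ and $u_0\in[0,1]$,
$$\int_0^{u_0}\hat h_j\,dF_i=\frac\kappa m\big\{f_i(v_j)H(u_0-v_j)+o_P(1)\big\}. \tag{24}$$
To verify this, note that the part outside $I_j$ is $O(m^{-4})$. Within $I_j$, replacing $\hat h_j(u)$ by $h(u-v_j)$ costs at most $K\sup|e|$, and replacing $f_i(u)$ by $f_i(v_j)$ costs at most $K/m^2$. Finally, $h=\kappa H'/m$, and $H=O(m^{-4})$ outside $(-\rho,\rho)$.

Write $L(Z,D)=L_1-L_2$, where
$$L_1=\sum_{i>N}\sum_jZ_i1\{C_i=j\}\sum_{t\in\mathbb T_j}D_{i,t},\qquad|L_2|\le\sum_j|\mathbb T_j|\,\Big|\sum_{i:C_i=j}Z_i\Big|.$$
On $\mathcal E$, each $t\in\mathbb T_j$ has $|G(t)-v_j|\le1/m$, so $H(G(t)-v_j)\ge1/3$ once $m\ge3$. For large $n$, at least $n/3$ focal units have $w_i\in[1,\Gamma]$, so Lemma 3.1 gives $\sum_{i>N}f_i(v_j)\ge n/K$. Taking $u_0=G(t)$ in (24) shows that $E'L_1\ge n\hat t/(Km)$ with probability tending to one. The summands of $L_1$ are conditionally independent across $i$, so its conditional variance is at most $E'|D|_C^2$. By (22), $L_1-E'L_1=o_P(n\hat t/m)$.

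Taking $u_0=1$ in (24) gives $\max_{i,j}|\nu_{ij}|=o_P(1/m)$. Hence
$$E'|L_2|\le\hat t\,\big\{o_P(n/m)+K\sqrt{n/m}\big\}=o_P(n\hat t/m).$$
This proves (23). The theorem follows from (21) and $\hat t\ge t_*$. ∎

### A.5 Proof of Theorem 3.3

We construct a confounded null law that imitates $P_\tau$. The argument perturbs a mixing distribution along polynomials of logarithmic degree, as in lower bounds for mixture density estimation (Kim, 2014).

Here $K$ depends only on $\eta$. Take $\sigma=1$ and put $\delta=\tau^2t_{\max}$. We may assume that $n$ is large and $\delta\le\log n/n$, since the claim is otherwise trivial for large $K$.

**Step 1: Adoption times.** Let $\omega=\eta/2$. Independently across units, let $w_i=1$ with probability $1-\omega$, and otherwise draw $w_i$ from the standard exponential distribution. Under Assumption 2.2(a), $s=\Lambda(T_i)$ has marginal density
$$\varphi(s)=(1-\omega)e^{-s}+\omega(1+s)^{-2}.$$
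Choose $\Lambda$ so that $T_i$ has marginal distribution $F$.

Put $x=2/(2+s)\in(0,1]$ and $R(x)=(2+s)^2\varphi(s)/\omega$. Both $(2+s)^2e^{-s}$ and $(2+s)^2/(1+s)^2$ decrease in $s$. Thus $R$ is increasing, with $1\le R\le4/\omega$. The variable $x$ has density $\omega R/2$. Also $D_{i,t}=d_t(x)$ for a nondecreasing indicator function $d_t$.

**Step 2: Functions of the unit effect.** For a polynomial $\Pi(x)=\sum_lc_lx^l$, define $\psi_\Pi(1)=0$ and
$$\psi_\Pi(w)=\sum_lc_l\,\frac{(2w)^le^{-w}}{(l+1)!}\qquad(w\ne1).$$
Since $w^le^{-w}\le l!$, we have $|\psi_\Pi|\le\sum_l|c_l|2^l$. Direct integration gives
$$\int_0^\infty\psi_\Pi(w)\,we^{-ws}e^{-w}\,dw=\frac{\Pi(x)}{(2+s)^2}.$$
By Bayes' rule,
$$E[\psi_\Pi(w_i)\mid T_i]=\Pi(x)/R(x). \tag{25}$$

**Step 3: Approximating treatment status.** The function $Rd_t$ is monotone and bounded by $4/\omega$. After the substitution $x=(1+\cos\theta)/2$, its cosine coefficients on $[0,\pi]$ therefore satisfy $|a_{t,k}|\le K/(1+k)$. Let $\ell=\lfloor(\log n)/20\rfloor$ and
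$$\Pi_t(x)=\sum_{k=0}^{\ell}a_{t,k}\,\mathsf C_k(2x-1),$$
where $\mathsf C_k$ is the Chebyshev polynomial of the first kind. By Parseval's identity and $|dx|\le d\theta/2$, we have $\int_0^1(\Pi_t-Rd_t)^2dx\le K/\ell$. Write $\psi_t=\psi_{\Pi_t}$. Then (25) gives
$$E\big[(E[\psi_t(w_i)\mid T_i]-D_{i,t})^2\big]=\int_0^1(\Pi_t-Rd_t)^2\frac{\omega}{2R}\,dx\le\frac K\ell. \tag{26}$$
All roots of $\mathsf C_k(2x-1)$ are positive, so its coefficients alternate in sign. For this polynomial, $\sum_l|c_l|2^l=|\mathsf C_k(-5)|\le10^k$. Consequently
$$|\psi_t|\le K10^\ell\le Kn^{1/8}. \tag{27}$$

**Step 4: The null law.** Let $P^0$ be the law under which $Y_{i,t}(r)=\tau\psi_t(w_i)+\epsilon_{i,t}$ for every $r$. Adoption times have the same distribution under $P^0$ and $P_\tau$, and units are i.i.d. under both.

Let $\zeta=\tau(\psi_t(w_i)-D_{i,t})_{t\in\mathbb T}$, and let $\tilde\zeta$ be a conditionally independent copy given $T_i$. By the Gaussian moment generating function, the chi-squared divergence of the law of $(T_i,(Y_{i,t})_{t\in\mathbb T})$ under $P^0$ from its law under $P_\tau$ is $E\exp\langle\zeta,\tilde\zeta\rangle-1$.

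By (27), $|\langle\zeta,\tilde\zeta\rangle|\le K\delta n^{1/4}\le1$ for large $n$. Since $e^y\le1+y+y^2$ for $|y|\le1$, (26) bounds the divergence by
$$E\big|E[\zeta\mid T_i]\big|^2+K\delta^2n^{1/2}\le K\delta/\ell+K\delta^2n^{1/2}.$$
Summing Kullback–Leibler divergences over units and applying Pinsker's inequality, we find that the laws of $(T^{(n)},Y^{(n)})$ under $P^0$ and $P_\tau$ differ in total variation by at most
$$K\sqrt{n\delta/\log n}+Kn^{-1/4}\log n.$$

Finally, condition $P^0$ on the event that at most $\eta n$ units have $w_i\neq1$. By Hoeffding's inequality this changes the law by at most $e^{-\eta^2n/2}$ in total variation. The conditioned law belongs to $\mathcal P_0$ for every $\Gamma\ge1$, and the theorem follows. ∎

### A.6 Proof of Theorem 4.1

Repeat Sections A.3 and A.4 with $\rho=\eta/2$ and $M=1$. The upper and lower bounds on $f_i$, and the bounds on its first two derivatives, now hold by assumption.

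The only other use of Lemma 3.1 was to bound the first term of (15) for $a=a_{ij}$. Write $a_{ij}$ as its Taylor polynomial of degree $p-1$ about $v_j$ plus a remainder. By Lemma 3.2, the polynomial contributes at most $Km^{-1}e^{-m\rho^2}$. By (11) and $p\le q-2$, the remainder contributes at most
$$K\int|h(x)|\,|x|^p\,dx\le Km^{-p-1}.$$
This adds $Km^{-2p-1}$ to (19), and hence $Knm^{-2p}$ to the sum in (14). Since $e^{-cm}\le Km^{-p}$, the stated bound follows. ∎

### A.7 Proof of Theorem 4.2

Let $\delta_n\to0$ be the uniform distance from exchangeability. For every $w\in\{1,\Gamma\}^n$, swapping $T^0$ and $T^l$ changes the law of $(T^0,\dots,T^B)$ by at most $2\delta_n$.

Draw the $w_i$ independently and uniformly from $\{1,\Gamma\}$, and choose $\Lambda$ so that $T_i$ has marginal distribution $F$. The marginal law of $(T^0,\dots,T^B)$ is then the same as under $P_{\tau_n}$, and it too changes by at most $2\delta_n$ under a swap. Given these vectors, the $w_i$ are independent and equal $\Gamma$ with probability $\chi(T_i^0)$, where
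$$\chi(t)=\frac{\Gamma e^{-\Gamma\Lambda(t)}}{\Gamma e^{-\Gamma\Lambda(t)}+e^{-\Lambda(t)}}\qquad(t\le t_{\max}).$$
The value $\chi(\infty)$ is an average of the same expression over $t>t_{\max}$, so $\chi(\infty)\le\chi(t_{\max})$. As a function of $F(t)$, $\chi$ has derivative at most $-c$ on $[0,F(t_{\max})]$, where $c>0$ now depends on $\Gamma$ and $F(t_{\max})$.

Let $Q_T$ be the product law on $\{1,\Gamma\}^n$ with probabilities $\chi(T_i)$. The laws of $(T^0,T^l,w)$ and $(T^l,T^0,w)$ are within $2\delta_n$ of each other, as are the laws of their first two components. Given those components, the last has law $Q_T$ evaluated at the first component in one case and at the second in the other. The triangle inequality gives
$$E\big[d_{\rm TV}(Q_{T^0},Q_{T^l})\big]\le4\delta_n.$$
The Hellinger affinity of Bernoulli laws with parameters $x$ and $x'$ is at most $1-(x-x')^2/2$. Affinities multiply over independent coordinates, and total variation is at least one minus the affinity. Hence
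$$\sum_{i\le n}\big(\chi(T_i^0)-\chi(T_i^l)\big)^2=o_P(1). \tag{28}$$

Fix $t\in\mathbb T$ and $a>0$, and consider the units with $T_i^0\le t<T_i^l$. The expected number of them with $F(t)-F(T_i^0)\le an^{-1/3}$ is at most $an^{2/3}$. Each of the others contributes at least $c^2a^2n^{-2/3}$ to (28), so there are $o_P(n^{2/3})$ of those. Since $a$ is arbitrary, the total is $o_P(n^{2/3})$. Swapping $T^0$ and $T^l$ gives the same bound for units with $T_i^l\le t<T_i^0$.

Write $D(T)$ for the treatment array generated by a vector of times $T$. We have shown that $|D(T^0)-D(T^l)|^2=o_P(n^{2/3})$. Since $\tau_n=O(n^{-1/3})$, the total variation distance between the normal laws with means $\tau_nD(T^0)$ and $\tau_nD(T^l)$ and covariance $\sigma^2I$ tends to zero in probability.

Under $P_{\tau_n}$, swapping $T^0$ and $T^l$ therefore changes the joint law of $(Y^{(n)},T^0,\dots,T^B)$ by $o(1)$. Let $\tilde p_n^{\,l}$ be the $p$-value computed as if $T^l$ were the observed vector. At most $\alpha(B+1)$ of these $B+1$ values can be at most $\alpha$. Thus
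$$P_{\tau_n}\{\tilde p_n\le\alpha\}=\frac1{B+1}\sum_{l=0}^BP_{\tau_n}\{\tilde p_n^{\,l}\le\alpha\}+o(1)\le\alpha+o(1).\qquad∎$$
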